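# Uniformly convex stability terms and the cost of iterative regularization: a converse theorem for data in Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton regularizations in Banach spaces rely on uniformly convex penalties. We prove a converse. Consider equations that satisfy the tangential cone condition, have a solution in a bounded closed convex set $K$ of an arbitrary Banach space, and have derivatives bounded by a given seminorm. We count the evaluations of the operator, its derivative and the adjoint that a deterministic method needs, in the worst case, to meet the discrepancy principle. Suppose that the data space has no finite cotype, or that it is a Banach lattice and the seminorm is induced by an operator into it. Then this cost is finite at every noise level if and only if $K$ carries a bounded functional that is uniformly convex for the seminorm. It is polynomial if and only if the functional can be taken $p$-convex. In each case `REGINN` attains a bound of the same kind. For cone constants below $1/3$ and a large enough discrepancy parameter, we also determine all pairs of a Banach space and a Banach lattice for which a plain norm bound on the derivative gives finite cost on the unit ball.

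*Key words and phrases.* Nonlinear inverse problems; inexact Newton regularization; uniform convexity; information-based complexity; Banach lattices.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $F$ map a subset of $X$ into $Y$. We study the work required to treat the equation
$$F(x)=y$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Iterative regularization methods commonly stop at the first iterate $\hat x$ that obeys the discrepancy principle
$$\|F(\hat x)-y^\delta\|\le\tau\delta .\tag{1}$$
Their cost is usually dominated by the evaluations of $F(x)$, $F'(x)h$ and $F'(x)^*w$, each of which may involve a differential equation.

The inexact Newton regularizations of Hanke [6] and Rieder [20], the latter known as `REGINN`, are of this type. Lechleiter and Rieder [11] analyzed a whole class of inner iterations in Hilbert spaces. In Banach spaces, Jin [8] stabilized the iteration by a $p$-convex functional. Margotti, Pauleti and Rieder [13] then admitted general uniformly convex functionals and proved convergence in reflexive spaces under generic conditions on the inner iteration. Their work raises a question. Is uniform convexity merely what the Bregman distance argument needs, or does it mark the limit of what any method can do at bounded cost?

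Several earlier results bear on this question. Uniform convexity is characterized through trees and martingales by James [7], Enflo [4] and Pisier [18], and for convex sets by Raja [19] and Grelier and Raja [5]. Srebro, Sridharan and Tewari [22] used such ideas to show that mirror descent is nearly optimal in online learning, where the loss may change in every round. Lower bounds for minimizing a fixed convex function go back to [17]; see [3] for recent results in $\ell^p$ geometries. These bounds do not transfer directly to operator equations, where one evaluation reveals a whole vector and the adjoint may be applied to any functional. For that richer information, Nemirovsky [16] treated linear equations in Hilbert spaces, and Kornowski and Shamir [10] treated matrix games over $\ell^p$ balls. We know of no characterization for general constraint sets and non-Hilbert data spaces.

**Contributions.** Let the solution lie in a bounded closed convex set $K$. Assume the tangential cone condition with a constant $\eta<1$, let $\tau>(1+\eta)/(1-\eta)$, and let $\|F'(x)h\|\le\|h\|_\circ$ for a given seminorm. Suppose either that $Y$ has no finite cotype, or that $Y$ is a Banach lattice and $\|h\|_\circ=\|Lh\|$ for an operator $L\colon X\to Y$. This includes $L^\infty$ and $L^1$, the spaces used for uniform and for impulsive noise. Theorem 4.2 states the following.

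- Some deterministic method reaches (1) within a number of evaluations that depends only on $\delta$ if and only if $K$ carries a bounded functional that is uniformly convex for $\|\cdot\|_\circ$.
- That number is polynomial in $1/\delta$ if and only if the functional can be taken $p$-convex for some $p$.
- In both cases `REGINN`, with a penalty independent of $\delta$, is such a method.

So the uniformly convex penalties of [13] correspond exactly to bounded cost, and the $p$-convex penalties of [8] to polynomial cost. The two classes differ.

For $\eta<1/3$ and $\tau>(1+\eta)/(1-3\eta)$ we also treat the plain bound $\|F'(x)\|\le1$, for every $X$ and every Banach lattice $Y$ (Theorem 6.1 and Corollary 6.2). On the unit ball of $L^p(0,1)$, with data in $L^r(0,1)$, bounded cost is impossible exactly for $(p,r)=(1,1)$, $(1,\infty)$ and $(\infty,\infty)$.

We count evaluations only, and the penalty we construct need not be cheap to compute. We do not determine optimal exponents, and we do not treat randomized methods.

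Section 2 relates uniformly convex functionals to martingales. Section 3 bounds the cost of `REGINN`. Section 4 derives the main theorem from a lower bound and gives generic conditions for such bounds, which Section 5 verifies. Section 6 handles the plain norm bound, which needs a different inner iteration.

## 2. Convex functionals and martingales

Throughout, $K$ is a nonempty closed convex subset of the closed unit ball $B_X$, and $\|\cdot\|_\circ$ is a seminorm on $X$ with $\|h\|_\circ\le\|h\|$. Other radii and bounds follow by scaling. For $\xi\in X^*$ put $\|\xi\|_*:=\sup\{\langle\xi,h\rangle:\|h\|_\circ\le1\}\in[0,\infty]$.

A *stability term* on $K$ is a lower semicontinuous convex functional $f\colon K\to[0,1]$ whose modulus
$$\varphi(t):=\inf\Big\{\frac{f(x)+f(z)}2-f\Big(\frac{x+z}2\Big)\ :\ x,z\in K,\ \|x-z\|_\circ\ge t\Big\}$$
is positive for all $t>0$. Here $\inf\emptyset:=1$. We call $f$ *$p$-convex* if $\varphi(t)\ge\beta t^p$ on $(0,1]$ for some $\beta>0$. For $\|\cdot\|_\circ=\|\cdot\|$ these are the midpoint forms of the notions in [13], applied to $f$ extended by $+\infty$ outside $K$.

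Let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs. A sequence is *predictable* if its $k$-th member depends only on $\sigma_1,\dots,\sigma_{k-1}$. A *dyadic martingale in $K$* is a $K$-valued sequence
$$z_k=z_{k-1}+\sigma_kh_k,\qquad k=1,\dots,\ell,$$
with deterministic $z_0$ and predictable $(h_k)$. Step $k$ is an *$\varepsilon$-jump* if $\|h_k\|_\circ\ge\varepsilon$. Let $\mathcal J_\ell(\varepsilon)\le\ell$ be the supremum of the expected number of $\varepsilon$-jumps over all such martingales of length at most $\ell$. The *jump index* of $K$ is
$$\mathcal J(\varepsilon):=\sup_\ell\mathcal J_\ell(\varepsilon)\in[0,\infty].$$
It is non-increasing in $\varepsilon$. Given the past up to a stopping time, the rest of a martingale is again a dyadic martingale in $K$. So the conditional expected number of later $\varepsilon$-jumps is at most $\mathcal J_\ell(\varepsilon)$.

The next statement is a version of the constructions in [4, 5, 18, 19]. We prove it to have explicit constants.

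**Proposition 2.1.** *(a) If $K$ carries a stability term with modulus $\varphi$, then $\mathcal J(\varepsilon)\le1/\varphi(2\varepsilon)$.*

*(b) If $\mathcal J(\varepsilon)<\infty$ for all $\varepsilon>0$, then $K$ carries a stability term with*
$$\varphi(t)\ge\frac{t}{4(1+\mathcal J(t/4))},\qquad0<t\le1.\tag{2}$$

*Proof.* (a) We have $\mathbb Ef(z_k)-\mathbb Ef(z_{k-1})\ge\varphi(2\varepsilon)\,\mathbb P(\|h_k\|_\circ\ge\varepsilon)$. Sum over $k$.

(b) Let $V_j(x)$ be the supremum of the expected number of $2^{-j}$-jumps over dyadic martingales in $K$ that start at $x$. Martingales starting at $x$ and at $z$ can be joined by one initial step from the midpoint. Hence
$$V_j\Big(\frac{x+z}2\Big)\ge\frac{V_j(x)+V_j(z)}2+\mathbf 1_{\{\|x-z\|_\circ\ge2^{1-j}\}}.$$
The functional
$$f_0:=\sum_{j\ge1}2^{-j}\Big(1-\frac{V_j}{1+\mathcal J(2^{-j})}\Big)$$
therefore has values in $[0,1]$ and is midpoint convex. Its midpoint gap is at least $2^{-j}/(1+\mathcal J(2^{-j}))$ whenever $\|x-z\|_\circ>2^{1-j}$.

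These properties pass to the lower semicontinuous envelope $f$ of $f_0$ on $K$: apply them to sequences $x_i\to x$ and $z_i\to z$ with $f_0(x_i)\to f(x)$ and $f_0(z_i)\to f(z)$. A bounded midpoint convex functional is convex. Choosing $j$ with $t/4\le2^{-j}<t/2$ gives (2). ∎

Following James [7], we note a source of jumps. Suppose $x_1,\dots,x_{2^\ell}\in K$ satisfy
$$\operatorname{dist}_\circ\big(\operatorname{conv}\{x_i:i\le j\},\ \operatorname{conv}\{x_i:i>j\}\big)\ge2\varepsilon\qquad(1\le j<2^\ell).\tag{3}$$
Their averages over dyadic index intervals form a martingale with $\ell$ jumps, so $\mathcal J(\varepsilon)\ge\ell$.

We also use Azuma's inequality [2]. If $(c_k)$ is real and predictable with $\sum_kc_k^2\le\nu$, then
$$\mathbb P\Big(\Big|\frac1\nu\sum_k\sigma_kc_k\Big|>t\Big)\le2e^{-\nu t^2/2}.\tag{4}$$

A large jump index produces random functionals that correlate with a point of $K$, but hardly with any vector chosen before them.

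**Lemma 2.2.** *Let $\nu,N\in\mathbb N$ and $\mathcal J(\varepsilon)>2\nu N$. There is a dyadic martingale in $K$, with final value $z$, that has the following property.*

*Choose predictable $a_k\in X^*$ with $\|a_k\|_*\le1$ and $\langle a_k,h_k\rangle=\|h_k\|_\circ$. Let $I_j$ be the set of times of the $\varepsilon$-jumps number $(j-1)\nu+1,\dots,j\nu$, as far as they occur. Put*
$$g_j:=\frac1\nu\sum_{k\in I_j}\sigma_ka_k,\qquad j=1,\dots,N.$$
*Let $\mathcal G_0$ be trivial, and let $\mathcal G_j$ be the $\sigma$-algebra of the past up to and including jump number $j\nu$, or up to the end if that jump does not occur. Then $g_j$ is $\mathcal G_j$-measurable, $\|g_j\|_*\le1$, and*
$$\mathbb E\langle g_j,z\rangle\ge\frac\varepsilon4,\qquad\mathbb P\big(|\langle g_j,h\rangle|>t\big)\le2e^{-\nu t^2/2}\tag{5}$$
*for every $\mathcal G_{j-1}$-measurable $h$ with $\|h\|_\circ\le1$.*

*Proof.* Take $\ell$ with $\mathcal J_\ell(\varepsilon)>2\nu N$, and a martingale of length $\ell$ with at least $\frac34\mathcal J_\ell(\varepsilon)$ expected jumps. Let $\pi$ be the probability that it has at least $\nu N$ jumps. Conditioning at jump number $\nu N$ gives
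$$\tfrac34\mathcal J_\ell(\varepsilon)\le\nu N+\pi\mathcal J_\ell(\varepsilon),$$
so $\pi\ge1/4$.

The event $\{k\in I_j\}$ is predictable, and $\mathbb E[\sigma_kz\mid\sigma_1,\dots,\sigma_{k-1}]=h_k$. Thus
$$\mathbb E\langle g_j,z\rangle=\frac1\nu\,\mathbb E\sum_{k\in I_j}\|h_k\|_\circ\ge\pi\varepsilon.$$
The tail bound is (4) for the predictable sequence $c_k=\mathbf 1_{\{k\in I_j\}}\langle a_k,h\rangle$. The other assertions are immediate. ∎

We shall use four classical facts.

- **(F.1)** [14] A Banach space $Z$ has no finite cotype if and only if it contains the spaces $\ell^\infty_d$ with uniformly bounded distortion. In that case there is, for every $d$, a linear map $R\colon\ell^\infty_d\to Z$ with $\frac12\|v\|_\infty\le\|Rv\|\le\|v\|_\infty$.
- **(F.2)** [4, 7] A superreflexive space has an equivalent uniformly convex norm, finite cotype and a superreflexive dual. The unit ball of any other space contains, for some $\varepsilon>0$, arbitrarily long dyadic martingales consisting of $\varepsilon$-jumps. The square of a uniformly convex norm is uniformly convex on bounded sets. So $B_Z$ carries a stability term for the norm exactly when $Z$ is superreflexive.
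- **(F.3)** [12, Sections 1.d and 1.f] A Banach lattice $Z$ with finite cotype is $q$-concave for some $q\in[2,\infty)$, and $Z^*$ is then $q/(q-1)$-convex in the lattice sense. In particular there is $M\ge1$ with $\|a_1\vee\dots\vee a_n\|\le Mn^{1-1/q}$ for all positive $a_i\in B_{Z^*}$.
- **(F.4)** (Kakutani; see [12, Section 1.b].) For a positive functional $w$ on a Banach lattice $Z$ there are a measure space $\Omega$ and a linear map $Q_w\colon Z\to L^1(\Omega)$ with $\|Q_wy\|_1=\langle w,|y|\rangle$.

## 3. Inexact Newton method REGINN and its cost

Fix $\eta\in[0,1)$ and $\tau>(1+\eta)/(1-\eta)$. Noise levels lie in $(0,1]$. A pair $(F,y^\delta)$ is *admissible* at level $\delta$ if it satisfies the following.

**Assumption 1.** *$F$ is continuously Fréchet differentiable near $K$, and:*

- (A.1) $\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|$ *for $x,z\in K$;*
- (A.2) $\|F'(x)h\|\le\|h\|_\circ$ *for $x\in K$ and $h\in X$;*
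- (A.3) $\|F(x^\star)-y^\delta\|\le\delta$ *for some $x^\star\in K$.*

A *method* is a deterministic procedure that knows $X,Y,K,\|\cdot\|_\circ,\eta,\tau,\delta$ and $y^\delta$. It learns about $F$ only through *calls*. A call returns the exact value of $F(x)$, $F'(x)h$ or $F'(x)^*w$, for adaptively chosen $x\in K$, $h\in X$ and $w\in Y^*$. Memory and all other computations are unrestricted.

The *complexity* $\mathcal C(\delta)\in\mathbb N_0\cup\{\infty\}$ is the least number of calls within which some method returns a point $\hat x\in K$ satisfying (1), for every admissible pair.

Let $f$ be a stability term with modulus $\varphi$. Define
$$\bar\mu:=\eta+\frac{1+\eta}\tau<1,\qquad\mu:=\frac{1+\bar\mu}2,\qquad c_0:=\min\Big\{1,\frac{(\mu-\bar\mu)\tau}2\Big\},$$
and put $t:=c_0\delta$ and $\lambda:=\varphi(t)/t$. For $\xi\in X^*$ let $G(\xi)\in K$ minimize $f-\xi$ over $K$ up to an error $\varphi(t)/2$. If the minimum is attained, one may take a minimizer.

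```
INPUT: F, f, y^δ, δ, τ
ξ = 0;  x_0 = G(0);  n = 0;
While ‖F(x_n) − y^δ‖ > τδ Do
    A_n = F'(x_n);  b_n = y^δ − F(x_n);  r = −b_n;
    Repeat
        choose w ∈ Y* with ‖w‖ = 1 and ⟨w, r⟩ = ‖r‖;
        ξ = ξ − λ A_n* w;  x = G(ξ);  r = A_n(x − x_n) − b_n;
    Until ‖r‖ < μ‖b_n‖
    x_{n+1} = x;  n = n + 1;
End While
OUTPUT: x_n
```

**Algorithm 1.** `REGINN` with the gradient inner iteration of [13, Section 5.1] and normalized steps.

The following estimate uses the monotonicity argument of [13, 17].

**Proposition 3.1.** *For every admissible pair, Algorithm 1 stops after at most $4/\varphi(c_0\delta)$ calls.*

*Proof.* While $\|b_n\|>\tau\delta$, conditions (A.1) and (A.3) give
$$\|A_n(x^\star-x_n)-b_n\|\le\eta\|b_n\|+(1+\eta)\delta\le\bar\mu\|b_n\|.\tag{6}$$
Consider an inner step that starts from $\xi$ and $x=G(\xi)$, and put $g:=A_n^*w$. Then $\|g\|_*\le1$ and
$$\langle g,x-x^\star\rangle\ge(\mu-\bar\mu)\|b_n\|\ge2t.$$

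Let $\psi:=f-\xi$, $z\in K$ and $s:=\|z-x\|_\circ$. We claim that
$$\psi(z)-\inf\psi\ge\lambda(s-t).\tag{7}$$
This is trivial for $s\le t$. For $s>t$ let $z':=x+(t/s)(z-x)$. Then $\psi(z')+\psi(x)\ge2\inf\psi+2\varphi(t)$, so $\psi(z')-\psi(x)\ge\varphi(t)$. Convexity gives $\psi(z)-\psi(x)\ge\lambda s$, which proves (7).

Write $f^*(\xi):=\sup_K(\xi-f)$. By (7),
$$f^*(\xi-\lambda g)\le f^*(\xi)-\lambda\langle g,x\rangle+\lambda t.$$
Hence every inner step lowers
$$D(\xi):=f^*(\xi)-\langle\xi,x^\star\rangle+f(x^\star)\ge0$$
by at least $\lambda t=\varphi(t)$. As $D(0)\le1$, there are at most $1/\varphi(t)$ inner steps in total.

Each inner step takes two calls, and each outer step contains an inner step. The number of calls is therefore at most $3/\varphi(t)+1\le4/\varphi(t)$. ∎

## 4. Complexity analysis

For the converse we impose a condition on the data space.

**Assumption 2.** *One of the following holds.*

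- (Y.1) *$Y$ has no finite cotype.*
- (Y.2) *$Y$ is a closed subspace of a Banach lattice $Z$ with finite cotype, and $\|h\|_\circ=\|Lh\|$ for a linear operator $L\colon X\to Y$ with $\|L\|\le1$.*

Every Banach lattice $Y$, with a seminorm of the form $\|L\cdot\|$, satisfies one of the two. The operator $L$ may be an embedding, or it may describe the smoothing of $F'$. Under (Y.1) the seminorm is arbitrary. That case includes $C[0,1]$, $L^\infty(0,1)$ and $c_0$. Under (Y.2), constants said to depend on $Y$ depend only on $M$ and $q$ from (F.3).

The central estimate bounds the jump index by the complexity. Its proof is completed in Section 5 and uses only linear operators $F$ of finite rank.

**Theorem 4.1.** *Under Assumption 2 there are $c_1\in(0,1]$ and $\kappa\ge1$, depending only on $Y$ and $\tau$, such that*
$$\mathcal J(\varepsilon)\le32\,\delta^{-5}\big(1+\mathcal C(\delta)\big)^2\qquad\text{for }0<\varepsilon\le1,\quad0<\delta\le c_1\varepsilon^\kappa.\tag{8}$$
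*Under (Y.1) one can take $\kappa=1$.*

### 4.1. The converse theorem

**Theorem 4.2.** *Let Assumption 2 hold.*

*(a) $\mathcal C(\delta)<\infty$ for all $\delta\in(0,1]$ if and only if $K$ carries a stability term.*

*(b) In that case there is one stability term with which Algorithm 1 makes, for every $\delta\in(0,1]$, at most*
$$C\,\delta^{-6\kappa}\big(1+\mathcal C(c\,\delta^\kappa)\big)^2$$
*calls. The constants $c,C>0$ depend only on $Y$, $\eta$ and $\tau$.*

*(c) $\mathcal C(\delta)$ is bounded by a polynomial in $1/\delta$ if and only if $K$ carries a $p$-convex stability term for some $p<\infty$.*

*Proof.* Proposition 3.1 gives the "if" parts of (a) and (c).

If $\mathcal C$ is finite, then so is $\mathcal J$, by (8). Proposition 2.1(b) provides a stability term satisfying (2). This proves (a).

Combining (2) with (8) yields
$$\frac1{\varphi(t)}\le\frac{132}{t}\,\delta_t^{-5}\big(1+\mathcal C(\delta_t)\big)^2,\qquad\delta_t:=c_1(t/4)^\kappa,\quad0<t\le1.$$
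With $t=c_0\delta$, Proposition 3.1 gives (b). If $\mathcal C(\delta)\le C'\delta^{-s}$ with $s\ge0$, the same inequality shows that the stability term is $p$-convex with $p=1+\kappa(5+2s)$. This completes (c). ∎

**Remark 4.3.** a) General moduli are needed in part (a). Take $X=Y=c_0$, $\|\cdot\|_\circ=\|\cdot\|$ and
$$K=\{x:|x(i)|\le1/\log(i+2)\text{ for all }i\ge1\}.$$
The functional $\sum_i2^{-i}x(i)^2$ is continuous and strictly convex on the compact set $K$, so it is a stability term. The martingale $\sum_i\sigma_ie_i/\log(i+2)$ shows that $\mathcal J(\varepsilon)\ge e^{1/\varepsilon}-3$. So no stability term is $p$-convex, and the complexity is finite but not polynomial.

b) If $Y$ is superreflexive and $\|\cdot\|_\circ=\|L\cdot\|$, a stability term always exists: compose one on $B_Y$ with $L$. The obstruction in Theorem 4.2 therefore concerns data spaces such as $L^1$ and $L^\infty$.

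### 4.2. Generic conditions for a lower bound

We build the operator while the method runs. This is the resisting oracle technique of [16, 17].

**Lemma 4.4.** *Fix $m\in\mathbb N$, a bounded linear $F_0\colon X\to Y$ and $y^\delta\in Y$. Suppose a rule receives $(h_i,w_i)\in X\times Y^*$ in round $i=1,\dots,m$ and replies with $(p_i,q_i)\in Y\times X^*$. Put*
$$F_i:=F_0+\sum_{l\le i}\langle q_l,\cdot\rangle\,p_l.$$
*Assume that, whatever the rule receives,*

1. *$\langle q_l,h_i\rangle=\langle w_i,p_l\rangle=0$ for $i<l$;*
2. *$(F_m,y^\delta)$ is admissible at level $\delta$;*
3. *$\|F_mh_m-y^\delta\|>\tau\delta$.*

*Then $\mathcal C(\delta)\ge m$.*

*Proof.* Consider a method with at most $m-1$ calls. We may assume that it makes exactly $m-1$. For a linear operator, call $i$ asks for $Fh_i$ or $F^*w_i$; set the unused argument to zero. Pass $(h_i,w_i)$ to the rule and answer with $F_ih_i$ or $F_i^*w_i$. In round $m$ pass $(\hat x,0)$, where $\hat x$ is the output.

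By condition 1, all answers agree with those for $F_m$. So on the admissible pair $(F_m,y^\delta)$ the method returns $\hat x$, which violates (1) by condition 3. ∎

Both of our rules use the following vectors. They can be made orthogonal to all calls so far, while their coordinates have variation bounded independently of $m$.

**Lemma 4.5.** *Let $d=(m+1)2^m$ and $v_1=(1,\dots,1)\in\mathbb R^d$. Suppose that in round $i=1,\dots,m$ at most $m$ vectors of $\mathbb R^d$ are presented. One can reply with a vector $v_{i+1}$ orthogonal to them so that, in the end:*

1. *for every coordinate $c$, the sequence $v_1(c),\dots,v_{m+1}(c)$ has the form $1,\dots,1,s,0,\dots,0$ with $|s|\le1$, where the zeros may be absent;*
2. *for some coordinate $c^*$ this sequence is constantly $1$.*

*In particular $\sum_{i\le m}|v_i(c)-v_{i+1}(c)|\le3$ for all $c$, also if $v_{m+1}$ is replaced by $0$.*

*Proof.* Let $S_i:=\{c:v_i(c)=1\}$. Consider the vectors in $[-1,1]^d$ that are supported in $S_i$ and orthogonal to the presented vectors. They form a nonempty symmetric polytope. A vertex of it has at most $m$ coordinates in $S_i$ of modulus less than $1$.

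Let $v_{i+1}$ be such a vertex or its negative, chosen so that $|S_{i+1}|\ge(|S_i|-m)/2$. Property 1 holds because $v_{i+1}$ is supported in $S_i$. Induction gives
$$|S_{m+1}|+m\ge2^{-m}(d+m)\ge m+1,$$
which proves property 2. ∎

## 5. Verification of the conditions for two classes of data spaces

Throughout this section $0<\varepsilon\le1$, $m\in\mathbb N$ and $d=(m+1)2^m$.

### 5.1. Data spaces without finite cotype

**Lemma 5.1.** *Let $0<\gamma\le\varepsilon/32$ and $\mathcal J(\varepsilon)>m^2\gamma^{-5}$. There is a rule that receives $h_i\in X$ in round $i=1,\dots,m$ and replies with $u_i\in X^*$, such that*
$$\|u_i\|_*\le1,\qquad\langle u_i,h_l\rangle=0\quad(l\le i),$$
*and such that in the end some $x^\star\in K$ satisfies $|\langle u_i,x^\star\rangle-\varepsilon/16|\le2\gamma$ for all $i$.*

*Proof.* This is a game of finite length with perfect information. By backward induction one of the two players has a winning strategy. It therefore suffices to defeat each fixed strategy for choosing the $h_i$.

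Put $N:=\lceil8m/\varepsilon\rceil$ and $\nu:=\lceil4N\gamma^{-3}\rceil$. Then $m\le N\le9m/(32\gamma)$, so
$$2\nu N\le10N^2\gamma^{-3}\le m^2\gamma^{-5}.$$
Take $z$ and $g_1,\dots,g_N$ from Lemma 2.2.

*Step 1: fixing indices and scalings.* Let $S:=\{j:\langle g_j,z\rangle\ge\varepsilon/8\}$. Since $\langle g_j,z\rangle\le1$, (5) gives
$$\varepsilon N/4\le\mathbb E|S|+\varepsilon N/8.$$
So $\mathbb E|S|\ge m$, and hence $\mathbb P(|S|\ge m)\ge1/N$.

On this event choose indices $j_1<\dots<j_m$ in $S$. Choose also multiples $\lambda_i\in[0,1/2]$ of $\gamma$ with
$$|\lambda_i\langle g_{j_i},z\rangle-\varepsilon/16|\le\gamma.\tag{9}$$
There are at most $(2+1/(2\gamma))^N\le\gamma^{-N}$ possible choices. So there are *deterministic* $j_i$ and $\lambda_i$ such that (9) holds for all $i$ on an event $E$ with $\mathbb P(E)\ge\gamma^N/N$.

*Step 2: playing against the strategy.* For each outcome of the signs, play as follows. Given $h_i$, let $H_i:=\operatorname{span}\{h_1,\dots,h_i\}$. Let $\zeta_i$ be a Hahn–Banach extension of $\lambda_ig_{j_i}|_{H_i}$ with the same bound relative to $\|\cdot\|_\circ$, selected by a fixed rule. Reply with
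$$u_i:=\lambda_ig_{j_i}-\zeta_i.$$
This functional vanishes on $H_i$. By induction, $H_i$ is $\mathcal G_{j_i-1}$-measurable.

The $\|\cdot\|_\circ$-unit ball of $H_i$ has a $1/2$-net with at most $5^m$ points. If $|g_{j_i}|\le\gamma$ on this net, then $\|\zeta_i\|_*\le2\lambda_i\gamma\le\gamma$. By (5) and $e^{-2/\gamma}<\gamma/20$,
$$\mathbb P\big(\max_i\|\zeta_i\|_*>\gamma\big)\le2m\,5^me^{-2N/\gamma}<2N\,4^{-N}\gamma^N\le\frac{\gamma^N}N.$$
So some outcome in $E$ has $\|\zeta_i\|_*\le\gamma$ for all $i$. For this outcome $\|u_i\|_*\le1/2+\gamma\le1$, and $x^\star:=z$ has the required property by (9). ∎

*Proof of Theorem 4.1 under (Y.1).* Let $\delta\le\varepsilon/(100\tau)$ and suppose that $\mathcal J(\varepsilon)>32m^2\delta^{-5}$. We show that $\mathcal C(\delta)\ge m$. When $\mathcal C(\delta)$ is finite, the choice $m=1+\mathcal C(\delta)$ then gives (8).

Take $R\colon\ell^\infty_d\to Y$ from (F.1). In round $i$, obtain $u_i$ from Lemma 5.1 with $\gamma=\delta/2$. For $i<m$, obtain $v_{i+1}\perp R^*w_1,\dots,R^*w_i$ from Lemma 4.5, and set $v_{m+1}:=0$. Define
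$$F_0:=0,\qquad q_i:=u_i,\qquad p_i:=\tfrac13R(v_i-v_{i+1}),\qquad y^\delta:=\frac\varepsilon{48}Rv_1.$$
This telescoping form also appears in [10], with projected Gaussian vectors in place of our $u_i$ and $v_i$.

Condition 1 of Lemma 4.4 holds by construction. The variation bound of Lemma 4.5 gives
$$\|F_mh\|\le\max_i|\langle u_i,h\rangle|\le\|h\|_\circ.$$
Since $\sum_i(v_i-v_{i+1})=v_1$, it also gives
$$\|F_mx^\star-y^\delta\|\le\frac13\Big\|\sum_{i=1}^m\Big(\langle u_i,x^\star\rangle-\frac\varepsilon{16}\Big)(v_i-v_{i+1})\Big\|_\infty\le2\gamma=\delta.$$
Linear operators satisfy (A.1), so condition 2 holds.

Finally, coordinate $c^*$ of $\sum_i\langle u_i,h_m\rangle(v_i-v_{i+1})$ equals $\langle u_m,h_m\rangle=0$. Therefore $\|F_mh_m-y^\delta\|\ge\varepsilon/96>\tau\delta$, which is condition 3. ∎

### 5.2. Banach lattices with finite cotype

Assume (Y.2). The preceding construction is not available, because $Y$ contains no large copies of $\ell^\infty_d$. We show instead that a large jump index forces $K$ to contain exponentially many points that behave like the unit vectors of $\ell^1$.

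With $M$ and $q$ from (F.3), put
$$U:=\lceil(4M/\varepsilon)^q\rceil,\qquad\theta:=\frac\varepsilon{64U}.$$
For positive $w\in B_{Z^*}$ let $\mathcal J^w$ be the jump index of $K$ for the seminorm $h\mapsto\langle w,|Lh|\rangle$. The first step shows that one such seminorm sees a fixed share of the jumps.

**Lemma 5.2.** $\mathcal J(\varepsilon)\le2U\big(1+\sup_w\mathcal J^w(32\theta)\big)$.

*Proof.* Denote the supremum by $\mathcal J'$. Take a dyadic martingale in $K$ of length $\ell$ with final value $z$. We define a predictable increasing sequence $w_k\in Z^*$, starting from $w_0=0$.

Call step $k$ an *update* if fewer than $U$ updates precede it and
$$\|Lh_k\|\ge\varepsilon,\qquad\langle w_{k-1},|Lh_k|\rangle<\varepsilon/2.$$
At an update, choose a positive $a_k\in B_{Z^*}$ with $\langle a_k,|Lh_k|\rangle=\|Lh_k\|$ and set $w_k:=w_{k-1}\vee a_k$. Otherwise set $w_k:=w_{k-1}$. Let $u\le U$ be the total number of updates.

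At an update, $\langle w_k-w_{k-1},|Lh_k|\rangle\ge\varepsilon/2$. Moreover,
$$|Lh_k|=\big|\mathbb E[\sigma_kLz\mid\sigma_1,\dots,\sigma_{k-1}]\big|\le\mathbb E\big[|Lz|\mid\sigma_1,\dots,\sigma_{k-1}\big].$$
The increments $w_k-w_{k-1}$ are positive and predictable. Summing over $k$ and using (F.3), we get
$$\frac\varepsilon2\,\mathbb Eu\le\mathbb E\langle w_\ell,|Lz|\rangle\le MU^{1-1/q}.$$
Hence $\mathbb P(u=U)\le2MU^{-1/q}/\varepsilon\le1/2$.

We now count the $\varepsilon$-jumps. At most $U$ of them are updates.

Let $0\le j<U$. After update $j$, or from the start if $j=0$, the sequence $w_k$ stays equal to one functional $w$ until the next update. This functional is known when the period begins, and $\|w\|\le U$. Every $\varepsilon$-jump within the period satisfies
$$\langle w/U,|Lh_k|\rangle\ge\varepsilon/(2U)=32\theta.$$
So each of these $U$ periods contributes at most $\mathcal J'$ in expectation.

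The jumps after update $U$ contribute at most $\mathcal J_\ell(\varepsilon)/2$. Taking the supremum over martingales gives
$$\mathcal J_\ell(\varepsilon)\le U+U\mathcal J'+\mathcal J_\ell(\varepsilon)/2.$$
Since $\mathcal J_\ell(\varepsilon)$ is finite, the claim follows. ∎

The next result is a finite and quantitative relative of the theorems of Kadec and Pełczyński [9] and Saab and Saab [21] on sets that are not weakly compact. We write $e_c$ for the unit vectors of $\ell^1_d$.

**Proposition 5.3.** *Let $0<\delta\le\theta^2$ and $\mathcal J(\varepsilon)>m\delta^{-3}$. Then there are $x_1,\dots,x_d\in K$ and a linear map $B\colon X\to\ell^1_d$ with*
$$\|Bh\|_1\le\|Lh\|,\qquad\|Bx_c-\theta e_c\|_1\le\delta\quad(c=1,\dots,d).\tag{10}$$
*Moreover, $Ra:=\sum_ca(c)Lx_c$ defines a map $R\colon\ell^1_d\to Y$ with*
$$\tfrac\theta2\|a\|_1\le\|Ra\|\le\|a\|_1.\tag{11}$$

*Proof.* Put $\nu:=\lceil m\delta^{-2}\rceil$. As $U\le1/(64\delta)$, we have $2U(1+2\nu)\le m\delta^{-3}$. Lemma 5.2 gives a positive $w\in B_{Z^*}$ with $\mathcal J^w(32\theta)>2\nu$. Let $Q:=Q_wL$, with $Q_w$ from (F.4). Then $\|Qh\|_1\le\|Lh\|$.

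Apply Lemma 2.2 to the seminorm $\|Q\cdot\|_1$, with jump size $32\theta$, with $N=1$, and with the norming functionals given by $\operatorname{sign}(Qh_k)$. We obtain a random point $z\in K$ and a random function
$$g=\frac1\nu\sum_{k\in I_1}\sigma_k\operatorname{sign}(Qh_k)\quad\text{with}\quad|g|\le1,\qquad\mathbb E\int_\Omega g\,Qz\ge8\theta.$$
Consider the random set $S:=\{s\in\Omega:|g(s)|>4\theta\}$. By (4), each fixed $s$ lies in $S$ with probability at most $2e^{-8\nu\theta^2}$.

On the other hand, $\|Qz\|_1\le1$ gives $\mathbb E\int_S|Qz|\ge4\theta$. So the event
$$E:=\Big\{\int_S|Qz|\ge2\theta\Big\}$$
has probability at least $2\theta$.

Draw $d$ independent copies $(S_c,x_c)$ of $(S,z)$ conditioned on $E$. Using $d\le4^m$, $\theta\ge\delta$ and $\nu\theta^2\ge m/\delta$, we find
$$\mathbb E\sum_{c\ne c'}\int_{S_{c'}}|Qx_c|\le d^2\,\theta^{-1}e^{-8\nu\theta^2}\le16^m\delta^{-1}e^{-8m/\delta}\le\delta.$$
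Fix a sample for which this sum is at most $\delta$.

The sets $S_c':=S_c\setminus\bigcup_{c'\ne c}S_{c'}$ are disjoint, and $\int_{S'_c}|Qx_c|\ge2\theta-\delta\ge\theta$. Define
$$(Bh)(c):=t_c\int_{S_c'}\operatorname{sign}(Qx_c)\,Qh,$$
with $t_c\in(0,1]$ chosen so that $(Bx_c)(c)=\theta$. Then (10) holds.

The upper bound in (11) is clear. For the lower bound,
$$\|Ra\|\ge\Big\|\sum_ca(c)Bx_c\Big\|_1\ge(\theta-\delta)\|a\|_1\ge\tfrac\theta2\|a\|_1.\qquad∎$$

*Proof of Theorem 4.1 under (Y.2).* Let $\delta\le\theta^2/(10\tau)$. This holds whenever $\delta\le c_1\varepsilon^{2q+2}$, for a suitable $c_1=c_1(M,q,\tau)$. We show that $\mathcal J(\varepsilon)>m\delta^{-3}$ implies $\mathcal C(\delta)\ge m$. This yields $\mathcal J(\varepsilon)\le\delta^{-3}(1+\mathcal C(\delta))$, which is stronger than (8).

Take $x_c$, $B$ and $R$ from Proposition 5.3. Since $d\ge1+m(m+1)$, we can fix $m$ disjoint blocks of $m+1$ coordinates in $\{2,\dots,d\}$. In round $i$ make two choices:

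- $v_{i+1}\perp Bh_1,\dots,Bh_i$, by Lemma 4.5;
- $u_i\in\ell^1_d$ of norm one, supported in block $i$, with $u_i\perp R^*w_1,\dots,R^*w_i$.

The second choice is possible because the block has more than $i$ coordinates. Define
$$F_0h:=\tfrac14\langle v_1,Bh\rangle Re_1,\qquad q_i:=B^*(v_i-v_{i+1}),\qquad p_i:=\tfrac14Ru_i,\qquad y^\delta:=\tfrac\theta4Re_1.$$
Condition 1 of Lemma 4.4 holds by construction. We have $F_m=\frac14RTB$, where
$$Ta:=\langle v_1,a\rangle e_1+\sum_{i=1}^m\langle v_i-v_{i+1},a\rangle u_i.$$
By Lemma 4.5, $\|T\|_{\ell^1\to\ell^1}\le4$ and $Te_{c^*}=e_1$. Hence $\|F_mh\|\le\|Lh\|$ and
$$\|F_mx_{c^*}-y^\delta\|=\tfrac14\|RT(Bx_{c^*}-\theta e_{c^*})\|\le\delta.$$
This is condition 2.

Let $a:=Bh_m$, so that $\langle v_{m+1},a\rangle=0$. The vectors $e_1,u_1,\dots,u_m$ have disjoint supports. Therefore
$$\|Ta-\theta e_1\|_1=|\langle v_1,a\rangle-\theta|+\sum_{i=1}^m|\langle v_i-v_{i+1},a\rangle|\ge|\langle v_1,a\rangle-\theta|+|\langle v_1,a\rangle|\ge\theta.$$
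By (11), $\|F_mh_m-y^\delta\|\ge\theta^2/8>\tau\delta$. This is condition 3. ∎

## 6. Cutting planes as inner iteration

Now let $\|\cdot\|_\circ=\|\cdot\|$, so that only $\|F'(x)\|\le1$ is known. If $Y$ has no finite cotype, Theorem 4.2 applies. Otherwise each linearization may have a stability term of its own, which the method does not know.

We therefore use an inner iteration that needs no penalty. It is a form of the double oracle method [15], whose termination has been related to threshold patterns in [1]. For $L\colon X\to Y$ let $\mathcal J_L$ be the jump index of $K$ for the seminorm $\|L\cdot\|$.

**Theorem 6.1.** *Let $\|\cdot\|_\circ=\|\cdot\|$, $\eta<1/3$ and $\tau>(1+\eta)/(1-3\eta)$. If $Y$ is a Banach lattice, the following are equivalent.*

*(a) $\mathcal C(\delta)<\infty$ for all $\delta\in(0,1]$.*

*(b) $\sup_{\|L\|\le1}\mathcal J_L(\varepsilon)<\infty$ for all $\varepsilon\in(0,1]$.*

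*(c) There is a positive function $\varphi_0$ on $(0,1]$ such that, for every $L$ with $\|L\|\le1$, the set $K$ carries a stability term for $\|L\cdot\|$ with modulus at least $\varphi_0$.*

*Proof.* Proposition 2.1 shows that (b) and (c) are equivalent.

Pairs that are admissible for $\|L\cdot\|$ are admissible for $\|\cdot\|$, and the constants in Theorem 4.1 do not depend on $L$. So (a) implies (b).

Assume (b). The condition on $\tau$ means that $\bar\mu<1-2\eta$. Fix $\mu\in(\bar\mu,1-2\eta)$ and any $x_0\in K$. Given $x_n$ with $\|b_n\|>\tau\delta$, put $r(x):=A_n(x-x_n)-b_n$ and $z_1:=x_n$. For $k=1,2,\dots$ proceed as follows.

1. Minimize $\|r\|$ over $\operatorname{conv}\{z_1,\dots,z_k\}$. If the minimum is less than $\mu\|b_n\|$, take a minimizer as $x_{n+1}$ and end the inner iteration.
2. Otherwise choose, by separation, a unit functional $w_k\in Y^*$ with $\langle w_k,r(z_i)\rangle\ge\mu\|b_n\|$ for $i\le k$. Call $A_n^*w_k$.
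3. Choose $z_{k+1}\in K$ with $\langle w_j,r(z_{k+1})\rangle\le\bar\mu\|b_n\|$ for $j\le k$. Call $A_n(z_{k+1}-x_n)$.

The constraints in step 3 are known from the calls made so far. By (6), the point $x^\star$ satisfies them.

Put $\varepsilon:=\min\{1,(\mu-\bar\mu)\tau\delta/2\}$. If $2^\ell$ points $z_i$ are generated, the functionals $w_j$ show that they satisfy (3) for the seminorm $\|A_n\cdot\|$. Then $\ell\le\sup_L\mathcal J_L(\varepsilon)$. So the length of the inner iteration is bounded independently of $F$ and $n$.

As in [13, Corollary 4.4], condition (A.1) gives $\|b_{n+1}\|\le\mu\|b_n\|+\eta\|b_n-b_{n+1}\|$. Hence
$$\|b_{n+1}\|\le\frac{\mu+\eta}{1-\eta}\,\|b_n\|,$$
and the factor is less than $1$. Also $\|b_0\|\le\delta+2/(1-\eta)\le4$. So the number of outer steps is bounded too, and (a) follows. ∎

For unit balls the criterion can be read off from the two spaces.

**Corollary 6.2.** *In the setting of Theorem 6.1 let $K=B_X$. Then $\mathcal C(\delta)=\infty$ for some $\delta$ if and only if at least one of the following holds:*

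1. *$X$ is not superreflexive and $Y$ has no finite cotype;*
2. *$Y$ is not superreflexive and $X^*$ has no finite cotype.*

*Proof.* Suppose that $Y$ has no finite cotype. Then alternative 2 implies alternative 1, by (F.2). The claim follows from Theorem 4.2(a) and (F.2).

Suppose that $Y$ is superreflexive. Then neither alternative holds. Composing a stability term on $B_Y$ with $L$ verifies Theorem 6.1(c).

It remains to treat $Y$ with finite cotype that is not superreflexive. We must show that Theorem 6.1(b) fails exactly when $X^*$ has no finite cotype.

Let (b) fail at some $\varepsilon$. Then Proposition 5.3 applies for every $m$, with a suitable $L$, the same $\theta$, and $\delta=\theta^2$. Testing on the points $x_c$ gives
$$\tfrac\theta2\|v\|_\infty\le\|B^*v\|\le\|v\|_\infty.$$
By (F.1), $X^*$ has no finite cotype.

Conversely, let $X^*$ have no finite cotype. By (F.1) and duality there are contractions $P_d\colon X\to\ell^1_d$ and points $x_c\in B_X$ with $P_dx_c=e_c/3$.

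By (F.2), the jump index of $B_Y$ is infinite at some scale. Apply Proposition 5.3 to $B_Y$ and the identity of $Y$. It yields maps $R_d\colon\ell^1_d\to Y$ satisfying (11), for arbitrarily large $d$ and a fixed $\theta$.

For $L:=R_dP_d$, any $2^\ell\le d$ of the points $x_c$ satisfy (3) with $\varepsilon=\theta/6$. Hence $\sup_L\mathcal J_L(\theta/6)=\infty$, and (b) fails. ∎

**Remark 6.3.** Let $X=L^p(0,1)$ and $Y=L^r(0,1)$ with $1\le p,r\le\infty$. These spaces are superreflexive exactly for exponents in $(1,\infty)$. Further, $Y$ lacks finite cotype exactly for $r=\infty$, and $X^*$ exactly for $p=1$. So, under the hypotheses of Corollary 6.2, the cost is infinite at some noise level precisely for
$$(p,r)\in\{(1,1),\ (1,\infty),\ (\infty,\infty)\}.$$
In particular it is finite for bounded parameters with $L^1$ data, although neither space is reflexive.

## References

[1] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, *Online learning and solving infinite games with an ERM oracle*, Proc. COLT, 2023.

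[2] K. Azuma, *Weighted sums of certain dependent random variables*, Tôhoku Math. J., 19 (1967), pp. 357–367.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687.

[4] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., 13 (1972), pp. 281–288.

[5] G. Grelier and M. Raja, *On uniformly convex functions*, J. Math. Anal. Appl., 505 (2022), 125442.

[6] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[7] R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, 69 (1972), pp. 159–175.

[8] Q. Jin, *Inexact Newton-Landweber iteration in Banach spaces with nonsmooth convex penalty terms*, SIAM J. Numer. Anal., 53 (2015), pp. 2389–2413.

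[9] M. I. Kadec and A. Pełczyński, *Bases, lacunary sequences and complemented subspaces in the spaces $L_p$*, Studia Math., 21 (1962), pp. 161–176.

[10] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[11] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[13] F. Margotti, M. Pauleti, and A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC 1173 Preprint 2023/12, Karlsruhe Institute of Technology, 2023.

[14] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math., 58 (1976), pp. 45–90.

[15] H. B. McMahan, G. J. Gordon, and A. Blum, *Planning in the presence of cost functions controlled by an adversary*, Proc. ICML, 2003.

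[16] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20 (1975), pp. 326–350.

[19] M. Raja, *Finitely dentable functions, operators and sets*, J. Convex Anal., 15 (2008), pp. 219–233.

[20] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.

[21] E. Saab and P. Saab, *On Pełczyński's properties (V) and (V\*)*, Pacific J. Math., 125 (1986), pp. 205–210.

[22] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, Proc. NIPS, 2011; arXiv:1107.4080.
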